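# On the Limits of Approximating the Age of Information in Multi-Source Queueing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average age of information (AoI) in a multi-source first-come first-served M/G/1 queue is known exactly, but only through the root of an equation that involves the whole service time distribution. Moltafet, Leinonen, and Codreanu proposed three explicit approximations, built from two moments and from derivatives of the Laplace transform at one point. We determine how far such formulas can be improved when all sources share one service time distribution. Each of the three can err by more than 16%. We give an explicit formula that needs no further data and errs by less than 0.76% at every stable load, for every distribution with finite variance. With moments up to order $n+1$ and derivatives up to order $n$, the best worst-case relative error is $\Theta(n^{-2})$. We then allow $n$ arbitrary, nonadaptively chosen expectations of functions of the service time, and measure the error in mean service times. If the functions are chosen from the arrival rates alone, the minimax error is exactly $1/2$ for every $n$. If they may also depend on the load, it is $e^{-\pi\sqrt n}$ up to a polynomial factor. At fixed loads we find the exact geometric rates.

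## I. Introduction

In a status update system, sensors send time-stamped packets to a destination, often through a shared server. The age of information (AoI) of a sensor is the current time minus the time stamp of its newest delivered packet [1]. The basic model of such a system is a first-come first-served (FCFS) queue fed by independent Poisson sources.

Two moments of the service time determine the average delay in this queue. With a single source, one additional value of the Laplace transform determines the average AoI [2]. We ask how much must be known about the service time when there are several sources.

### A. Related Works

The multi-source FCFS model was introduced in [3], and its peak AoI under general service was studied in [4]. The authors of [5] obtained the exact average AoI for exponential service, for which a closed form was given in [6]. For general service, [5] proposed three approximations and assessed them by simulation. Inoue and Takine [7] later found the exact average AoI in terms of an implicitly defined root. Their formula is our starting point. The work [8] gave a transform expression and explicit bounds for a renewal source with Poisson background traffic. To our knowledge, no lower bound on the accuracy of finite formulas was known for this model.

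Judging an approximation by the range of values compatible with its inputs is an established idea in queueing theory [9], [10]. The authors of [11] showed that two moments cannot predict the mean M/G/K waiting time accurately. The work [12] showed that two service moments do not determine the best buffer size for an AoI threshold.

Our tools come from approximation theory. The use of Blaschke products and indistinguishable pairs is standard in optimal recovery [13], [14]. We also use the extremal estimates of Newman [15], Ganelius (see [16]), and Zolotarev (see [17]). The task here is to transfer these estimates to a nonlinear functional of a probability distribution, uniformly up to the stability boundary.

### B. Contributions

First, we give an explicit formula with a distribution-free error guarantee, together with examples on which the approximations of [5] are inaccurate. Second, we determine the order of the best relative error for formulas of the type used in [5]. Third, we prove lower bounds for formulas based on arbitrary expectations, and match their exponents using values of the Laplace transform. In particular, at no load can the root in [7] be replaced by finitely many preselected expectations.

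### C. Organization

Section II gives the model and the results. Section III collects the common tools. Upper bounds are proved in Section IV and lower bounds in Section V. Section VI examines the approximations of [5], and Section VII concludes. The lemmas are proved in the Appendix.

## II. System Model and Summary of Results

Independent Poisson sources share one FCFS server with an infinite buffer. We study source 1, of rate $\lambda_1>0$, and merge the others into source 2, of rate $\lambda_2>0$. Service times are independent copies of $S>0$, with $\mathbb E[S]=1/\mu$, $\mathbb E[S^2]<\infty$, and $L_S(s)=\mathbb E[e^{-sS}]$. Let $\lambda=\lambda_1+\lambda_2$ and $\rho_i=\lambda_i/\mu$. Throughout, $\rho=\rho_1+\rho_2<1$.

### A. Average AoI

The mean waiting time is $\mathbb E[W]=\lambda\mathbb E[S^2]/(2(1-\rho))$. By [7, Corollary 1], the average AoI of source 1 is

$$\Delta=\mathbb E[W]+\frac1\mu+\frac{\rho_2}{\lambda_1}+\frac{1-\rho}{\lambda_1L_S(\gamma)},\tag{1}$$

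where $\gamma$ is the unique positive solution of

$$\phi(\gamma)=\lambda_1,\qquad \phi(s)=s-\lambda_2\big(1-L_S(s)\big).\tag{2}$$

**Definition 1** (Formulas). A *formula* $\hat\Delta$ is any real function of $\lambda_1,\lambda_2,\mu,\mathbb E[S^2]$ and some additional data. For $n\ge1$ we distinguish three kinds.

- A *local formula of order $n$* also uses $\mathbb E[S^j]$ for $j\le n+1$ and $L_S^{(j)}(\lambda_1)$ for $0\le j\le n$.
- A *rate-based formula of size $n$* also uses $\mathbb E[g_1(S)],\dots,\mathbb E[g_n(S)]$. The $g_j$ are Borel functions bounded in absolute value by polynomials. They may depend arbitrarily on $\lambda_1$ and $\lambda_2$.
- A *load-based formula of size $n$* is defined in the same way, except that the $g_j$ may also depend on $\mu$.

The three approximations of [5] are local of order 2. Every local formula is rate-based of some size.

**Definition 2** (Errors). The *relative error* is $|\hat\Delta-\Delta|/\Delta$, and the *normalized error* is $\mu|\hat\Delta-\Delta|$. The minimax error of a class is the infimum over its formulas of the supremum over all stable queues in which $S$ has finite moments of all orders.

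We write $R_n$ for the minimax relative error of local formulas of order $n$. We write $\mathcal E_n^{\rm loc}$, $\mathcal E_n^{\rm rate}$, and $\mathcal E_n^{\rm load}$ for the minimax normalized errors of the three classes. An argument $(\rho_1,\rho_2)$ restricts the supremum to queues with those loads.

### B. Summary of the Main Results

Below, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.** *(a) Let*

$$\Delta^\star=\mathbb E[W]+\frac1{\lambda_1}+\frac{(1-\rho)\big(1-L_S(\lambda_1)\big)}{\lambda_1\big(L_S(\lambda_1)+\lambda_2L_S'(\lambda_1)\big)}.\tag{3}$$

*Every stable queue with $\mathbb E[S^2]<\infty$ satisfies $\Delta\le\Delta^\star\le\frac{67}{66}\Delta$. Hence $\frac{132}{133}\Delta^\star$ has relative error at most $1/133<0.76\%$.*

*(b) The worst-case relative errors of Approximations 1 and 2 of [5] exceed $16\%$. That of Approximation 3 is at least $100\%$.*

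**Theorem 2.** *For all $n\ge1$,*

$$\frac{c}{(n+1)^2}\le R_n\le\frac{36}{(n+1)^2}.$$

**Theorem 3.** *For all $n\ge1$:*

*(a) $\mathcal E_n^{\rm loc}=\mathcal E_n^{\rm rate}=1/2$. This value is attained by $\mathbb E[W]+1/\lambda_1+1/(2\mu)$, which uses no additional data.*

*(b) $c\,n^{-3}e^{-\pi\sqrt n}\le\mathcal E_n^{\rm load}\le Ce^{-\pi\sqrt n}$. The upper bound needs only $n$ values of $L_S$ as additional data.*

For the last result, let $K$ be the complete elliptic integral of the first kind, and put

$$\zeta(k)=\exp\Big(-\pi K(k)\big/K\big(\sqrt{1-k^2}\big)\Big).$$

**Theorem 4.** *Fix $\rho_1,\rho_2>0$ with $\rho_1+\rho_2<1$. Let $\gamma_D$ solve (2) for deterministic service, and let $k=\lambda_1/\gamma_D\in(0,1)$. Then*

$$\lim_{n\to\infty}\mathcal E_n^{\rm loc}(\rho_1,\rho_2)^{1/n}=\frac{1-k}{1+k},\qquad \lim_{n\to\infty}\mathcal E_n^{\rm load}(\rho_1,\rho_2)^{1/n}=\zeta(k).$$

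*In particular, no formula in Definition 1 is exact for all service distributions at these loads.*

*Proof:* Theorem 1(a) and the upper bounds are proved in Section IV, the lower bounds in Section V, and Theorem 1(b) in Section VI.

## III. Dependence of the AoI on the Service Time Distribution

Both errors are invariant under a change of time unit, so we set $\lambda_1=1$. Write

$$r=\lambda_2,\quad m=1/\mu=\rho_1,\quad \varepsilon=1-\rho_2,\quad u=1-L_S(\gamma),\quad \omega(z)=e^{-z}-1+z.$$

Then $1-\rho=\varepsilon-m$ and $\gamma=1+ru$. Also $\phi(s)=\varepsilon s+\psi(s)$, where $\psi(s)=r\,\mathbb E[\omega(sS)]$. The function $\phi$ is convex, with $\phi(0)=0$ and $\varepsilon\le\phi'\le1$.

Put $a=m/\varepsilon$ and $v=u/a$. Equation (1) becomes

$$\Delta=1+\mathbb E[W]+m\theta,\qquad \theta=\frac{(1-\rho)u}{m(1-u)}=\frac{(1-a)v}{1-av}.\tag{4}$$

We also have

$$\varepsilon\gamma=\varepsilon+\rho_2v,\qquad \mathbb E[\omega(\gamma S)]=m\gamma-u=m(1-v).\tag{5}$$

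For $x>0$, the ratio $\omega(x)/x^2=\int_0^1(1-t)e^{-tx}dt$ is decreasing, and

$$\frac{x^2}{2+x}\le\omega(x)\le\min\{x,x^2/2\}.\tag{6}$$

Suppose that two queues supply the same inputs to a formula. On one of them the normalized error is at least $|\theta-\tilde\theta|/2$, and on one of them the relative error is at least $|\Delta-\tilde\Delta|/(\Delta+\tilde\Delta)$. Conversely, a *fitting formula* picks any queue compatible with the inputs and returns its AoI. Its error is always the difference between the AoI values of two such queues.

**Lemma 1.** *We have $1<\gamma<1/\varepsilon$, $\;0<a,v,\theta<1$, $\;1-u>1/e$, and $m\gamma^2<4$.*

For positive nodes $b_1,\dots,b_n$, define the Blaschke product

$$B(s)=\prod_{j=1}^n\frac{s-b_j}{s+b_j}.$$

The next lemma gives the upper bounds in Theorems 2, 3(b), and 4. Its constant does not depend on the load.

**Lemma 2.** *Let two queues have the same $r$ and $m$, and roots $\tilde\gamma\le\gamma$. If $L_S-L_{\tilde S}$ vanishes at $b_1,\dots,b_n$, counted with multiplicity, then*

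$$|\theta-\tilde\theta|\le66\,\varepsilon\gamma\,|B(\gamma)|.$$

The lower bounds use two ways of turning a signed measure into a pair of queues. The first works in heavy traffic.

**Lemma 3.** *Let $A\ge1$, $0<\varepsilon\le1/(4A)$, and $r\ge\varepsilon^{-2}$. Let $\nu_\pm$ be measures on $(0,\infty)$ with finite moments of all orders. Assume that they have equal masses and equal first moments, all at most $A$. Let $x_\pm\in(0,1]$ solve $\Phi_\pm(x_\pm)=1$, where*

$$\Phi_\pm(x)=x+\int\omega(x\tau)\,\nu_\pm(d\tau).$$

*Then there are two stable queues, both with $\lambda_2=r$ and $\rho_2=1-\varepsilon$ and with all service moments finite, such that*

$$\mathbb E[g(S_+)]-\mathbb E[g(S_-)]=\frac1r\int g(\varepsilon\tau)\,(\nu_+-\nu_-)(d\tau)\tag{7}$$

*for every polynomially bounded Borel function $g$, and*

$$|\theta_\pm-x_\pm|\le2\varepsilon+\frac1{r\varepsilon^2},\qquad \mathbb E[W_\pm]\le\varepsilon\Big(2+\int\tau^2\,\nu_\pm(d\tau)\Big).\tag{8}$$

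The second works at prescribed loads.

**Lemma 4.** *Fix the loads and a compact interval $I\subset(1,\gamma_D)$. The following holds for all sufficiently large $N$. Let $F$ be a real rational function with $F(0)=F'(0)=0$ and no poles in $\operatorname{Re}s\ge-1/(2N^2)$. Suppose that*

$$|F(s)|\le N^2/(1+|s|)^2\quad\text{for }|\operatorname{Re}s|\le1/(2N^2).$$

*Let $f$ be its inverse Laplace transform. For each $b\in I$ there are two queues with these loads and with all service moments finite, whose service distributions differ by $N^{-11}f(t)\,dt$, such that*

$$|\theta_+-\theta_-|\ge(1-\rho)N^{-11}|F(b)|.$$

Lemmas 1–4 are proved in the Appendix. We also need four classical facts.

**(F1)** Let $Z_n=\inf\max_{0\le x\le1}x|B(x)|$, with the infimum over $n$ positive nodes. Then

$$e^{-\pi\sqrt n}\le Z_n\le Ce^{-\pi\sqrt n}.$$

The upper bound is Ganelius's estimate [16, Theorem 4.2]. The lower bound follows by Newman's argument [15]. Each factor of $B$ has modulus at most 1 on $(0,\infty)$, and $\int_0^\infty\ln\big|\frac{x-b}{x+b}\big|\frac{dx}x=-\pi^2/2$. It remains to average $\ln(x|B(x)|)$ against $dx/x$ over $[e^{-\pi\sqrt n},1]$.

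**(F2)** For $I=[\alpha,\beta]$ with $0<\alpha<\beta$, let $z_n(I)=\inf\max_I|B|$, again over $n$ positive nodes. Zolotarev's theorem gives $z_n(I)^{1/n}\to\zeta(\alpha/\beta)$; see [17, Section 3].

**(F3)** Given nodes $b_1,\dots,b_N$, let $B_j$ denote their Blaschke product with the $j$th factor omitted. There are distinct nodes in $I$ with $|B_j(b_j)|\ge z_{N-1}(I)$ for all $j$. There are also distinct nodes in $(0,1/2]$ with $b_j|B_j(b_j)|\ge Z_{N-1}/2$ for all $j$.

These are Fekete points. For the first claim, maximize $\prod_{i<j}|b_i-b_j|/(b_i+b_j)$ over $I^N$, so that each $b_j$ maximizes $|B_j|$ on $I$. For the second, multiply this product by $\prod_jb_j$ and maximize over $[0,1/2]^N$.

**(F4)** If the Laplace transform $\hat g$ of $g$ lies in the Hardy space $H^1$ of the right half-plane, then Hardy's inequality [18, Chapter 11] gives

$$\int_0^\infty\frac{|g(t)|}t\,dt\le C\int_{\mathbb R}|\hat g(iy)|\,dy.$$

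## IV. Upper Bounds on the Approximation Error

### A. Proof of Theorem 1(a)

Write $L=L_S(1)$ and $L'=L_S'(1)$. Formula (3) results from replacing $L_S$ by its tangent at 1 in (1) and (2). The remainder is $J=\mathbb E[e^{-S}\omega(ruS)]\ge0$, that is,

$$1-u=L+ruL'+J.$$

The functions $e^{-t}$ and $1-rt$ are both decreasing. Chebyshev's association inequality therefore gives $L+rL'=\mathbb E[e^{-S}(1-rS)]\ge\varepsilon L>0$. Hence

$$0\le\Delta^\star-\Delta=\frac{(1-\rho)J}{(1-u)(L+rL')}\le\frac{(1-a)J}{(1-av)L}.\tag{9}$$

For $y,t>0$,

$$\frac{e^{-t}\omega(yt)}{y^2}=\int_0^t(t-s)e^{-t-ys}ds\le\int_0^t(t-s)e^{-(1+y)s}ds=\frac{\omega((1+y)t)}{(1+y)^2}.$$

Take $y=ru$, and use (5) together with $(\varepsilon+\rho_2v)^2\ge4\varepsilon\rho_2v$. This gives

$$J\le\Big(\frac{\rho_2v}{\varepsilon+\rho_2v}\Big)^2m(1-v)\le\frac{a\rho_2v(1-v)}4.\tag{10}$$

Three further estimates are needed. Since $\mathbb E[S^2]\ge m^2$,

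$$\Delta\ge1+\frac{\rho a}{2(1-a)}\ge\rho\,\frac{2-a}{2(1-a)}.$$

Since $L\ge1-m$, we have $\rho L\ge\rho-m=\rho_2$. By the Cauchy–Schwarz inequality,

$$\frac{1-av}{v(1-v)}=\frac1v+\frac{1-a}{1-v}\ge\big(1+\sqrt{1-a}\big)^2.$$

Combining these with (9) and (10), and putting $\sigma=(1-a)^{-1/2}>1$, we obtain

$$\frac{\Delta^\star-\Delta}\Delta\le\frac{a(1-a)^2}{2(2-a)(1+\sqrt{1-a})^2}=\frac{\sigma-1}{2(\sigma^2+\sigma^3+\sigma^4+\sigma^5)}.$$

The polynomial in parentheses is convex for $\sigma>0$. Its tangent at $4/3$ is $\frac{104}{243}+\frac{2696}{81}(\sigma-1)$, which exceeds $33(\sigma-1)$. The ratio is therefore at most $1/66$. ∎

### B. Upper Bounds in Theorems 2–4

*Theorem 2.* Two queues with the same local data satisfy Lemma 2 with $n+1$ nodes at 1. By Lemma 1 and $(\gamma-1)/(\gamma+1)\le e^{-2/\gamma}$,

$$|\Delta-\tilde\Delta|\le66\,m\Big(\frac{\gamma-1}{\gamma+1}\Big)^{n+1}\le\frac{264}{\gamma^2}e^{-2(n+1)/\gamma}\le\frac{264}{e^2(n+1)^2}.$$

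Since $\Delta>1$ and $264/e^2<36$, a fitting formula has the claimed relative error.

*Theorem 3.* The upper bound in (a) follows from (4) and $0<\theta<1$. For (b), take distinct nodes $b_j$ with $\max_{[0,1]}x|B(x)|\le2Z_n$, and use the data $L_S(b_j/\varepsilon)$. Since $\varepsilon\gamma<1$, Lemma 2 bounds the normalized error of a fitting formula by $132Z_n$. Now apply (F1).

*Theorem 4.* Jensen's inequality gives $L_S(s)\ge e^{-ms}$, so $\gamma\in[1,\gamma_D]$ for every service distribution. Lemma 2 yields

$$\mathcal E_n^{\rm loc}(\rho_1,\rho_2)\le66\Big(\frac{\gamma_D-1}{\gamma_D+1}\Big)^{n+1},\qquad \mathcal E_n^{\rm load}(\rho_1,\rho_2)\le66\,z_n([1,\gamma_D]).$$

Taking $n$th roots and using (F2) gives both upper bounds. ∎

## V. Lower Bounds on the Approximation Error

Superscripts $\pm$ denote positive and negative parts. For a formula with test functions $g_1,\dots,g_n$, let

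$$\mathcal G=\{1,t,t^2,g_1,\dots,g_n\}.$$

### A. Local Formulas: Theorem 2

We need a perturbation that is invisible to the local data and is concentrated on service times of order $1/n$. Let $N=n+2$, and define

$$w(s)=\frac{s(s-1)}{(s+1)^2},\qquad F(s)=w(s)^N\Big(\frac sN\Big)^8\big(1-w(s)^N\big)^{10}.$$

The only pole of $F$ is $-1$, and $F(s)=O(s^{-2})$ at infinity. Its inverse Laplace transform $f$ is thus a real polynomial times $e^{-t}$. Since $F$ vanishes to order at least $N$ at both 0 and 1,

$$\int_0^\infty t^jf(t)\,dt=\int_0^\infty t^je^{-t}f(t)\,dt=0,\qquad 0\le j\le n+1.\tag{11}$$

*1) Concentration of $f$.* Fix $y\in\mathbb R$ and put $Y=1+|y|$. Consider the disc with center $iy$ and radius $\frac14\min\{Y,Y^2/N\}$. On this disc $|s+1|\ge Y/3$ and $|s|\le2Y$, so

$$|1-w|=\frac{|3s+1|}{|s+1|^2}\le\frac CY,\qquad |w'|=\frac{|3s-1|}{|s+1|^3}\le\frac C{Y^2}.$$

Because $|w(iy)|\le1$, we get $|w|\le1+C/N$ on the disc. Consequently $|w^N|\le C$ and $|1-w^N|\le C\min\{1,N/Y\}$, which gives

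$$|F|\le C\min\{(Y/N)^8,(N/Y)^2\}.$$

By Cauchy's estimate, $|F^{(4)}(iy)|\le CN^{-4}$ for $Y\le N$, and $|F^{(4)}(iy)|\le CN^2Y^{-6}$ for $Y\ge N$. Thus $\int|F(iy)|\,dy\le CN$ and $\int|F^{(4)}(iy)|\,dy\le CN^{-3}$. Fourier inversion for $f$ and $t^4f$ now gives

$$|f(t)|\le\frac{CN}{(1+Nt)^4}.\tag{12}$$

*2) Separation of the roots.* Let $\nu_\pm(d\tau)=N^{-1}f^\pm(\tau/N)\,d\tau$. By (11) and (12), their moments of orders 0, 1, and 2 agree and are bounded by an absolute constant $A\ge1$. Hence $1\le\Phi_\pm'\le1+A$ and $x_\pm\in[1/(1+A),1]$. Uniformly on this interval,

$$\Phi_+(x)-\Phi_-(x)=F(Nx)\longrightarrow e^{-3/x}x^8(1-e^{-3/x})^{10}>0\qquad(N\to\infty).$$

There is therefore an absolute constant $\eta\in(0,1)$ with $|x_+-x_-|\ge4\eta$ for all large $N$.

*3) The two queues.* Apply Lemma 3 with $\varepsilon=1/N$ and $r=N^2/\eta$. By (7) and (11), the queues have the same local data. For large $N$, (8) gives $|\theta_+-\theta_-|\ge\eta$ and $\Delta_\pm\le3$. Also $m=(1-\varepsilon)/r\ge\eta/(2N^2)$. Hence

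$$R_n\ge\frac{m|\theta_+-\theta_-|}{\Delta_++\Delta_-}\ge\frac{\eta^2}{12N^2}.$$

Since $R_n$ is nonincreasing, the bound holds for all $n$ after decreasing the constant. ∎

### B. Rate-Based Formulas: Theorem 3(a)

The idea is that $n$ test functions cannot monitor $n+4$ widely separated time scales. Let $N=n+4$, fix $Q\ge2$, and let $\delta>0$ be small. Set

$$r=\delta^{-3},\qquad t_j=\delta Q^{4j},\quad 1\le j\le N.$$

The arrival rates are now fixed, so the formula has chosen its test functions. Choose a nonzero real vector $(c_j)$ with $\sum_jc_jg(t_j)=0$ for all $g\in\mathcal G$. This is possible because there are only $n+3$ equations.

Let $l$ maximize $|c_j|t_j^{3/2}$, and rescale the vector so that $c_l=Q$. Put

$$\varepsilon=t_l,\qquad \tau_j=t_j/\varepsilon=Q^{4(j-l)},$$

and let $\nu_\pm$ place mass $c_j^\pm$ at $\tau_j$. By the choice of $l$, we have $|c_j|\le Q\tau_j^{-3/2}$. The masses and first moments of $\nu_\pm$ agree, and they are bounded in terms of $Q$ and $N$ alone.

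For $j\ne l$ and $x\le1$, (6) gives

$$|c_j|\,\omega(x\tau_j)\le Q\min\{\tau_j^{-1/2},\tau_j^{1/2}\}\le1/Q.$$

Since $\nu_-$ has no mass at $\tau_l$, it follows that $x_-\ge1-N/Q$. On the other hand, $1\ge Q\,\omega(x_+)\ge Qx_+^2/3$, so $x_+\le\sqrt{3/Q}$.

As $\delta\to0$, we have $\varepsilon\le\delta Q^{4N}\to0$ and $r\varepsilon^2\ge1/\delta\to\infty$. Lemma 3 then gives two queues with identical inputs and

$$\theta_--\theta_+\ge1-N/Q-\sqrt{3/Q}-o(1).$$

Letting first $\delta\to0$ and then $Q\to\infty$ proves $\mathcal E_n^{\rm rate}\ge1/2$. Local formulas are rate-based, so the bound holds for them too. ∎

### C. Load-Based Formulas: Theorem 3(b)

The load must now be fixed before the test functions are known. We therefore move the root by changing the shape of the distribution instead.

*1) A space of perturbations.* Let $N=n+4$, take the nodes $b_j\in(0,1/2]$ from (F3), and define

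$$G_j(x)=\frac{b_j^2\,x}{(x+b_j)^2}B_j(x).$$

Then

$$G_j(b_l)=0\quad(l\ne j),\qquad |G_j(b_j)|\ge Z_{N-1}/8.\tag{13}$$

Let $h_j$ be the inverse Laplace transform of $G_j$. It is real and decays exponentially. We claim that

$$\int_0^\infty\tau|h_j(\tau)|\,d\tau\le CN^2.\tag{14}$$

The function $G_j''$ is the Laplace transform of $\tau^2h_j$. It has only negative poles and is $O(x^{-3})$, so it lies in $H^1$. By (F4), it suffices to bound $\int|G_j''(iy)|\,dy$. This integral is unchanged when all nodes are scaled by the same factor, so we may assume $b_j=1$.

On the imaginary axis, $P(x)=x/(x+1)^2$ satisfies $|P|\le|y|$, $|P'|\le1$, and $\int|P''|\,dy\le8$. There $|B_j|=1$, and logarithmic differentiation gives

$$|B_j'|=\beta(y):=\sum_{l\ne j}\frac{2b_l}{y^2+b_l^2},\qquad |yB_j''|\le|y|\beta^2+2\beta\le(N+1)\beta.$$

Since $\int\beta\,dy=2\pi(N-1)$, we obtain $\int|(PB_j)''|\,dy\le8+2\pi(N-1)(N+3)$. This proves (14). Consequently

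$$M:=\sum_j\int_0^\infty\tau|h_j(\tau)|\,d\tau\le CN^3.$$

*2) An invisible perturbation.* Take a small $\varepsilon$, and set $r=\varepsilon^{-3}$ and $m=(1-\varepsilon)/r$. These values determine the test functions. Choose real $c_j$ with $\max_j|c_j|=1$ such that $h=\sum_jc_jh_j$ satisfies

$$\int_0^\infty g(\varepsilon\tau)h(\tau)\,d\tau=0\qquad(g\in\mathcal G).$$

Let $G=\sum_jc_jG_j$, and let $b$ be a node whose coefficient has modulus 1. By (13), after a change of sign if necessary, $G(b)\ge Z_{N-1}/8$.

*3) Moving the root to $b$.* Let $\nu_\pm$ have density $h^\pm/(2Mb)$, together with a common atom of mass $\kappa\ge0$ at $\tau=1$. For $\kappa=0$, (6) gives $\Phi_+(b)\le b+1/2\le1$. We can thus choose $\kappa\le1/\omega(b)$ so that $x_+=b$. Then

$$\Phi_-(b)=1-\eta,\qquad \eta=\frac{G(b)}{2Mb}\in(0,1).$$

Since $\Phi_-(x)/x^2$ is decreasing, $x_-\ge b(1-\eta)^{-1/2}\ge b(1+\eta/2)$. Hence

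$$x_--x_+\ge\frac{G(b)}{4M}\ge\frac{Z_{N-1}}{32M}.$$

The masses and first moments of $\nu_\pm$ agree, and they are bounded in terms of $N$ alone. Lemma 3 therefore applies for all small $\varepsilon$, and gives two queues with identical inputs. Letting $\varepsilon\to0$ and using (F1),

$$\mathcal E_n^{\rm load}\ge\frac{Z_{n+3}}{64M}\ge c\,n^{-3}e^{-\pi\sqrt n}.\qquad\blacksquare$$

**Remark 1.** The restriction to nonadaptive data is essential. Each value of $L_S$ allows one bisection step for $u$ on $[0,\min\{a,1-1/e\}]$, and $d\theta/du\le e/a$ on this interval. Thus $n$ adaptively chosen values give normalized error at most $e\,2^{-n}$. To guarantee normalized error $\xi$, solving (2) takes $O(\ln(1/\xi))$ values, whereas the best load-based formula needs $(1+o(1))\pi^{-2}\ln^2(1/\xi)$ expectations.

### D. Fixed Loads: Theorem 4

Let $d=1/(2N^2)$. For $\operatorname{Re}s\ge-d$ and $b\ge1$,

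$$\Big|\frac{s-b}{s+b}\Big|\le\frac{1+d}{1-d},\qquad \Big|\frac s{s+1/N}\Big|\le1.$$

Both functions $F$ below therefore meet the size condition of Lemma 4 for large $N$.

*Local formulas.* Let $N=n+2$ and

$$F(s)=\frac1{(s+1)^2}\Big(\frac s{s+1/N}\Big)^N\Big(\frac{s-1}{s+1}\Big)^N.$$

Its inverse transform satisfies (11), so the queues of Lemma 4 have the same local data. For fixed $b\in(1,\gamma_D)$, we have $|F(b)|^{1/n}\to(b-1)/(b+1)$. Letting $b\uparrow\gamma_D$ gives the first lower bound.

*Load-based formulas.* Let $N=n+4$, fix a compact interval $I\subset(1,\gamma_D)$, and take the nodes in $I$ from (F3). Choose real $c_j$ with $\max_j|c_j|=1$ such that the inverse transform of

$$F(s)=\frac1{(s+1)^2}\sum_jc_jB_j(s)$$

is orthogonal to $\mathcal G$. In particular, $F(0)=F'(0)=0$. At a node $b$ whose coefficient has modulus 1,

$$|F(b)|\ge\frac{z_{N-1}(I)}{(1+\gamma_D)^2}.$$

Apply Lemma 4 and (F2), and then let $I$ increase to $(1,\gamma_D)$. This gives the second lower bound.

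Finally, $\mathcal E_n^{\rm load}(\rho_1,\rho_2)$ is nonincreasing in $n$ and positive for large $n$, so it is positive for every $n$. ∎

## VI. Comparison with the Earlier Approximations

### A. Proof of Theorem 1(b)

The system time $T$ has transform

$$L_T(s)=\frac{(1-\rho)sL_S(s)}{s-\lambda(1-L_S(s))}.$$

With $\lambda_1=1$ and all transforms evaluated at 1, the approximations of [5] can be written as

$$\begin{aligned}
\Delta^{\rm app_1}&=1+\mathbb E[W]+2m-\varepsilon\,(2-2L_T+L_T'),\\
\Delta^{\rm app_2}&=\Delta^{\rm app_1}+m\,(L_T-L_T'),\\
\Delta^{\rm app_3}&=\Delta^{\rm app_1}+\frac{r\,\mathbb E[S^2]}{2\varepsilon}(L_T-L_T')+\rho_2\,(L_T'-L_T'').
\end{aligned}$$

First let $S=3$ with probability $1/(9r)$ and $S=r^{-2}$ otherwise, and let $r\to\infty$. Then $m\to0$, $\rho_2\to1/3$, and $\mathbb E[W]\to3/4$, so $\Delta\to7/4$ by (4). Moreover,

$$L_T(s)\to\frac{6s}{9s-1+e^{-3s}}$$

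uniformly in a complex neighborhood of 1. Thus $L_T(1)\to0.7453\ldots$ and $L_T'(1)\to-0.0741\ldots$. Approximations 1 and 2 both tend to $1.4599\ldots$, which is more than 16% below $7/4$.

Next let $S=r$ with probability $r^{-5/2}$ and $S=r^{-2}$ otherwise. As $r\to\infty$, we have $\rho\to0$ and $\Delta\sim\mathbb E[W]\sim\sqrt r/2$. Since $\Pr(W>0)=\rho$, the system time tends to 0 in probability. Hence $L_T(1)\to1$, while $L_T'(1)$ and $L_T''(1)$ tend to 0. Also $r\mathbb E[S^2]/(2\varepsilon)\sim\mathbb E[W]$. Therefore $\Delta^{\rm app_3}/\Delta\to2$. ∎

These service times are highly variable, so the examples do not conflict with the simulations in [5].

### B. A Numerical Example

The table evaluates the formulas at $\mu=1$, $\lambda_1=0.2$, and $\lambda_2=0.6$.

| Service | Exact | $\Delta^\star$ | Approx. 1 | Approx. 2 | Approx. 3 |
|---|---|---|---|---|---|
| Exponential | 9.358 | 9.400 | 9.500 | 10.250 | 9.125 |
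| Deterministic | 7.486 | 7.554 | 7.924 | 8.791 | 7.216 |

At these loads $k\approx0.505$. The rates in Theorem 4 are about $0.33$ for local formulas and $0.085$ for load-based formulas.

## VII. Conclusions

We studied how accurately finitely many statistics of a common service time determine the average AoI in a multi-source FCFS M/G/1 queue. The data used in [5] suffice for a relative error below 0.76%, but further moments and derivatives reduce the worst-case relative error only quadratically. Measured in mean service times, no finite list of expectations chosen from the arrival rates improves on a two-moment formula in the worst case. Choosing them with knowledge of the load gives the optimal exponent $\pi\sqrt n$.

The hard instances for Theorems 2 and 3 are heavily loaded, while Theorem 4 applies at every stable load. We have not determined the best constants in Theorems 1 and 2, or closed the factor $n^3$ in Theorem 3(b).

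## Appendix: Proofs of Lemmas 1–4

### A. Proof of Lemma 1

We have $\gamma=1+ru>1$ and $\varepsilon\gamma=1-\psi(\gamma)<1$. Stability gives $a<1$, and (5) gives $v<1$. Both are positive, so $0<\theta<1$ by (4).

Next, $m\gamma=m+\rho_2u<1$. Jensen's inequality gives $1-u\ge e^{-m\gamma}>1/e$, and hence $m\gamma\ge-\ln(1-u)\ge u+u^2/2$. Therefore

$$1>\psi(\gamma)=r(m\gamma-u)\ge ru^2/2=u(\gamma-1)/2.$$

It follows that $u\gamma<3$, and so $m\gamma^2=m\gamma+\rho_2u\gamma<4$. ∎

### B. Proof of Lemma 2

For $\operatorname{Re}z\ge0$ we have $|\omega(z)|\le\min\{|z|^2/2,\,2|z|\}$. By (6), $\omega(x)\ge x^2/6$ for $0<x\le4$, and $\omega(x)\ge2x/3$ for $x\ge4$. Hence, for $t>0$ and $\operatorname{Re}s\ge0$,

$$|\omega(st)|\le3\max\Big\{\frac{|s|}\gamma,\frac{|s|^2}{\gamma^2}\Big\}\,\omega(\gamma t)\le3\Big|1+\frac s\gamma\Big|^2\omega(\gamma t).$$

Let $D=\tilde\phi-\phi=\tilde\psi-\psi=r(L_{\tilde S}-L_S)$. Since $\tilde\gamma\le\gamma$, we have $D(\gamma)=\tilde\phi(\gamma)-1\ge0$, and so $\psi(\gamma)\le\tilde\psi(\gamma)$. The function $D(s)/(1+s/\gamma)^2$ is therefore analytic and bounded by $6\tilde\psi(\gamma)$ in the right half-plane. It vanishes at the nodes, so the Schwarz lemma gives

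$$D(\gamma)\le24\,\tilde\psi(\gamma)\,|B(\gamma)|.$$

By (6), $\tilde\psi(\gamma)\le\rho_2\gamma$, which is equivalent to $\tilde\psi(\gamma)\le\rho_2\tilde\phi(\gamma)$. Convexity of $\tilde\phi$ gives $\tilde\gamma/\gamma\ge1/\tilde\phi(\gamma)$. Hence

$$1-\frac{\tilde\gamma}\gamma\le\frac{D(\gamma)}{\tilde\phi(\gamma)}\le24\rho_2|B(\gamma)|.$$

By Lemma 1, $(1-\rho)/(1-u)\le\varepsilon$ and $1/(1-\tilde u)\le e$. Finally, $u-\tilde u=(\gamma-\tilde\gamma)/r$, so

$$0\le\theta-\tilde\theta=\frac{(1-\rho)(\gamma-\tilde\gamma)}{\rho_2(1-u)(1-\tilde u)}\le24e\,\varepsilon\gamma|B(\gamma)|.$$

The lemma follows because $24e<66$. ∎

### C. Proof of Lemma 3

Let $\alpha$ and $\alpha'$ be the common mass and first moment of $\nu_\pm$. The assumptions give $r-\alpha\ge r/2$. Put

$$\tau_0=\frac{1/\varepsilon-1-\alpha'}{r-\alpha}>0,\qquad\text{so that}\qquad (r-\alpha)\tau_0^2\le\frac2{r\varepsilon^2}\le2.$$

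Let the distribution of $S_\pm/\varepsilon$ be $\nu_\pm/r$ plus an atom of mass $1-\alpha/r$ at $\tau_0$. Then (7) holds and $\rho_2=1-\varepsilon$. Also $m\le\varepsilon^2<\varepsilon$, so both queues are stable.

For either queue, $x=\varepsilon\gamma<1$ solves $\Phi_\pm(x)+(r-\alpha)\omega(x\tau_0)=1$. The second term is at most $1/(r\varepsilon^2)$, and $\Phi_\pm'\ge1$. Thus $|x-x_\pm|\le1/(r\varepsilon^2)$. By (4) and (5),

$$0\le x-v=\varepsilon(1-v)\le\varepsilon,\qquad 0\le v-\theta=\frac{av(1-v)}{1-av}\le a\le\varepsilon.$$

This proves the first bound in (8). For the second, note that $r\,\mathbb E[S_\pm^2]\le\varepsilon^2(2+\int\tau^2d\nu_\pm)$, while $(1+r)/r\le17/16$ and $2(1-\rho)\ge3\varepsilon/2$. ∎

### D. Proof of Lemma 4

Cauchy's estimate gives $|F^{(4)}(iy)|\le CN^{10}/(1+|y|)^2$. By Fourier inversion, $|f(t)|\le CN^{10}/(1+t)^4$. Since $F(0)=F'(0)=0$, the measures $N^{-11}f^\pm(t)\,dt$ have a common mass $p$ and a common first moment $p'$. Both are at most $C/N$. All their moments are finite because $f$ decays exponentially.

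For $0<\sigma\le1$, let $V_\sigma$ equal $\sigma$ with probability $1/(1+\sigma)$ and $1/\sigma$ otherwise. Its mean is 1. Put $t_0=(m-p')/(1-p)$, which is positive for large $N$, and let $S_\pm$ have distribution

$$N^{-11}f^\pm(t)\,dt+(1-p)\,\mathrm{Law}(t_0V_\sigma).$$

Both distributions have mean $m$.

At $\sigma=1$, we have $\phi_+(b)=b-r(1-e^{-mb})+O(1/N)<1$, because $b<\gamma_D$. As $\sigma\to0$, the lower limit of $\phi_+(b)$ is at least $b-rp>1$. Both inequalities hold for large $N$, uniformly in $F$ and in $b\in I$. By continuity, some $\sigma$ gives $\gamma_+=b$.

For this $\sigma$, $|\phi_-(b)-1|=rN^{-11}|F(b)|$. Since $0<\phi_-'\le1$,

$$|u_+-u_-|=|\gamma_+-\gamma_-|/r\ge N^{-11}|F(b)|.$$

Finally, (4) gives $|\theta_+-\theta_-|\ge(1-\rho)|u_+-u_-|$. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

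[2] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[3] R. D. Yates and S. Kaul, "Real-time status updating: Multiple sources," in *Proc. IEEE ISIT*, 2012, pp. 2666–2670.

[4] L. Huang and E. Modiano, "Optimizing age-of-information in a multi-class queueing system," in *Proc. IEEE ISIT*, 2015, pp. 1681–1685.

[5] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, pp. 5003–5017, 2020; arXiv:1911.07029.

[6] S. K. Kaul and R. D. Yates, "Timely updates by multiple sources: The M/M/1 queue revisited," arXiv:2002.02817, 2020.

[7] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

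[8] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623, 2024.

[9] A. E. Eckberg, "Sharp bounds on Laplace–Stieltjes transforms, with applications to various queueing problems," *Math. Oper. Res.*, vol. 2, 1977.

[10] W. Whitt, "On approximations for queues, I: Extremal distributions," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[11] V. Gupta, M. Harchol-Balter, J. G. Dai, and B. Zwart, "On the inapproximability of M/G/K: Why two moments of job size distribution are not enough," *Queueing Syst.*, vol. 64, pp. 5–48, 2010.

[12] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

[13] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[14] S. D. Fisher and C. A. Micchelli, "The n-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

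[15] D. J. Newman, "Rational approximation to |x|," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[16] K. Tanaka, T. Okayama, and M. Sugihara, "An optimal approximation formula for functions with singularities," arXiv:1610.06844, 2016.

[17] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," arXiv:1609.09494, 2016.

[18] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.
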